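# The Cost of Sensing Error in the Perimeter-defense Game on a Hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perimeter-defense game on a unit hemisphere when the defender observes the intruder with a worst-case error δ. Lee, Shishika and Kumar found the barrier of this game for a ground intruder and exact observations. We ask for the least miss distance that a deterministic defender can guarantee, for speed ratios $1/2\le\nu\le1$. On a circle the error costs $O(\delta)$. On the hemisphere, from every barrier state with the defender off the ground, it costs $\Theta(\min\{\delta^{4/5},\delta/\sqrt{1-\nu}\})$, where the lower constant depends on the defender's elevation. Against an aerial intruder that starts radially above the defender, it costs $\Theta(\min\{\delta^{2/3},\delta/\sqrt{1-\nu}\})$. The hemisphere is the largest spherical dome on which this last cost vanishes with δ at equal speeds. If the dome extends an angle $w$ below its equator, an equally fast aerial intruder makes the cost at least $2w$ for every $\delta>0$, and this constant is sharp.

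## I. Introduction

Pursuit-evasion games provide worst-case guarantees for robots that face an adversary [1], [2]. In a perimeter-defense game, the defender is confined to the boundary of a target and must be present where the intruder arrives. Shishika and Kumar [3] solve the one-on-one game on a circle.

Lee, Shishika and Kumar [4] let the defender fly on a hemisphere. They give the barrier against a ground intruder of relative speed $\nu\le1$, assuming that all positions are known exactly, and they propose an aerial intruder as the next step. Later work studies their strategy in practice [5] and runs it on camera estimates [6], where the effect of sensing error is measured by experiment. Wang et al. [7] treat an aerial intruder, with a defender that may cross the dome. We know of no worst-case bound for the hemisphere game under sensing error.

Such bounds are known for pursuit in the open plane. Rote [8] shows that bounded error lets an equally fast evader gain a distance $\Theta(t^{1/3})$ in time $t$, and that the gain is bounded for polyhedral norms. Klein and Suri [9] study relative errors, and Vander Hook and Isler [10] study bearing errors. These results do not decide the perimeter game. It has no time limit, its players move in different spaces, and only the distance at the breach counts.

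This paper determines how well the guarantee of [4] survives a sensing error δ. For deterministic defenders and $1/2\le\nu\le1$, the contributions are the following.

(i) *Ground intruder.* A miss distance of order $\min\{\delta^{4/5},\delta/\sqrt{1-\nu}\}$ can be guaranteed throughout the defender-winning region of [4]. This order is optimal at every barrier state with the defender off the ground (Theorems 1 and 4).

(ii) *Aerial intruder.* No initial state allows a guarantee of smaller order than $\min\{\delta^{2/3},\delta/\sqrt{1-\nu}\}$. This order is attained when the players start radially aligned (Theorems 2 and 3).

(iii) *Larger domes.* Let the dome extend an angle $w>0$ below its equator, and let an equally fast aerial intruder start aligned with the defender, on or above the equator. The best guarantee is $0$ for $\delta=0$, but it tends to $2w$ as $\delta\downarrow0$ (Theorem 5).

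The lower bounds in (i) and (ii) use a known two-branch maneuver; see [8], [9] and Problem 3 of the 2017 International Mathematical Olympiad. The lower bound in (ii) is essentially Rote's bound over unit time. Result (iii) uses a different mechanism, the refocusing of great circles at the antipode.

Section II states the model. Section III gives the defender's strategies, and Section IV proves the matching lower bounds. Section V treats larger domes, and Section VI concludes.

## II. Problem Formulation

We write ψ for azimuth, φ for elevation and $d$ for great-circle distance. For $0\le w\le\pi/2$, the dome $S_w$ is the part of the unit sphere with $\phi\ge-w$. It stands on the ground plane at height $-\sin w$, and its boundary circle is the *rim*. Until Section V we take $w=0$.

The defender $D$ moves on the dome with speed at most 1. The intruder $A$ starts outside the unit ball and moves with speed at most ν. A *ground intruder* stays on the ground plane, and an *aerial intruder* stays on or above it. Put
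$$r=|A|,\qquad h=r-1,\qquad P=A/r,\qquad \eta=1-\nu .$$
We call $P$ the *shadow*. Its speed is at most $\nu/r$. The players are *aligned* if $D=P$. The game ends at the first time $t_f$ with $r=1$.

The defender knows ν, δ and the initial positions. Afterwards it receives only a piecewise continuous *report* $y(t)$ with $|y(t)-A(t)|\le\delta$. The angle between $y$ and $A$ is then at most $2\delta$. A *strategy* determines $D(t)$ from the reports before time $t$. A *play* consists of an intruder path and an admissible report.

**Definition 1 (Miss distance).** A strategy *guarantees* $M$ if $d(D(t_f),A(t_f))\le M$ in every play that ends. The value $V$ is the infimum of the numbers that can be guaranteed from the given initial state.

Thus $V$ is the least capture radius that the defender needs. Throughout we assume $0<\delta\le1/100$ and $1/2\le\nu\le1$, and we write
$$m_g=\min\{\delta^{4/5},\delta/\sqrt\eta\},\qquad m_a=\min\{\delta^{2/3},\delta/\sqrt\eta\},$$
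with $\delta/0=\infty$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

We record two simple facts. The intruder can always move radially inward, so a strategy that guarantees $M$ satisfies
$$d(D,P)\le M+h/\nu \tag{1}$$
at every moment of every play.

Next, two intruder paths that stay within $2\delta$ of each other admit a common report, their midpoint. The defender responds to both in the same way. Apply this to the tangent segments from $(1/\cos\delta,0,0)$ to $(\cos\delta,\pm\sin\delta,0)$. Their ends are at distance $2\delta$ on the sphere, so every initial state has
$$V\ge\delta. \tag{2}$$

## III. Candidate Strategies

We first recall the payoff of [4] and measure how strongly the optimal heading depends on the intruder's position. We then give a strategy against each type of intruder.

### A. Objective function

Consider a ground intruder, and let $B=B(\theta)$ be the rim point of azimuth θ. It is *visible* if $\langle A,B\rangle\ge1$. Put $f(\theta)=d(D,B)$ and $x(\theta)=|A-B|$. The optimal payoff of [4] is the continuous function
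$$p^*(D,A)=\max_{B\text{ visible}}\ (f-x/\nu).$$
The defender-winning region of [4] is $\{p^*\le0\}$, and the barrier is $\{p^*=0\}$. We prove the properties of $p^*$ that we need.

Let $z=\sin\phi_D>0$ be the defender's height, and put $b=z/\sin f\in(0,1]$. Let $\beta\in[0,\pi]$ be the approach angle at a visible point $B$, so that $x'=\cos\beta$ and $\langle A,B\rangle=1+x\sin\beta$. Differentiating $\cos f=\cos\phi_D\cos(\theta-\psi_D)$ and $x^2=r^2+1-2\langle A,B\rangle$ gives
$$f'^2=1-b^2,\qquad f''=b^2\cot f,\qquad x''=\frac{\sin^2\beta}{x}+\sin\beta. \tag{3}$$

### B. Optimal breaching point

**Lemma 1 (Uniqueness).** Suppose $z>0$, $r>1$ and $p=p^*(D,A)\ge0$. Then the maximizer $B^*$ is unique and satisfies $\cos\beta=\nu f'$. Where $p>0$, it depends smoothly on $(D,A)$, and
$$\nabla_Dp^*=-u,\qquad \nabla_Ap^*=e/\nu. \tag{4}$$
Here $u$ and $e$ are the unit headings from $D$ and from $A$ towards $B^*$.

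*Proof.* We have $|f'|<1$, while $x'=-1$ at the first end of the visible arc and $x'=1$ at the last. So every maximizer is interior and satisfies $x'=\nu f'$.

The function $F=f^2-(x/\nu+p)^2$ is nonpositive on the arc and vanishes exactly at the maximizers. Inside the arc, (3) and $f\cot f\le1$ give
$$\tfrac12F''=1-b^2+b^2f\cot f-\frac{1+x\sin\beta}{\nu^2}-\frac{px''}{\nu}<0 .$$
Hence the maximizer is unique, and $x''-\nu f''>0$ there. The implicit function theorem gives smoothness, and the envelope theorem gives (4). ∎

From now on $f,x,b,\beta$ are evaluated at $B^*$. Let $u_{\rm N}$ be the northward component of $u$; at the pole, any fixed direction serves as north. The point $B^*=D\cos f+u\sin f$ has height zero, so the vertical component of $u$ is
$$u_3=u_{\rm N}\cos\phi_D=-z\cot f=-b\cos f. \tag{5}$$

**Lemma 2 (Sensitivity).** Fix $D$ with $z>0$, and vary $A$ within $\{r>1,\ p>0\}$. Then $|du|\le|dA|/\rho$, where $\rho>0$ satisfies
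$$\rho\ge c\,\big[p+(\eta+x)f^2/z\big]\quad\text{if } f\le\pi/2, \tag{6}$$
$$\rho\ge c\,|u_{\rm N}|\quad\text{if } x\ge1/25. \tag{7}$$

*Proof.* At fixed θ we have $|\nabla_Ax'|=\sin\beta/x$. Differentiating $x'=\nu f'$ therefore gives
$$|d\theta|\le\frac{\sin\beta}{x\,(x''-\nu f'')}\,|dA|.$$
Also $|du/d\theta|=b/\sin f$. By (3), we may take
$$\rho=k\sin f+\frac{x\sin f}{b}-\frac{\nu x\cos f}{k},\qquad k=\frac{\sin\beta}{b}.$$
Since $\cos\beta=\nu f'$, we have $k^2=\nu^2+(1-\nu^2)/b^2$. Hence $1\le k\le1/b$ and $k-\nu\ge\eta/(2b)$.

Suppose $f\le\pi/2$. Using $x=\nu(f-p)$ and $\cos f\le(\sin f)/f$, we get
$$\rho\ge\sin f\,\Big[\frac{\nu p}{f}+\frac{\eta/2+x}{b}\Big].$$
This implies (6). It also implies (7) in this case, because $f\ge x$.

If $f>\pi/2$, then $\rho\ge\sin f+\nu xb|\cos f|$. By (5), this is at least $\sin\phi_D+\nu x|u_{\rm N}|\cos\phi_D$, which gives (7). ∎

### C. Strategy against a ground intruder

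**Lemma 3 (Azimuth tracking).** Lift the azimuth $\psi_A$ of a ground intruder to the real line. Starting from any value, the defender can compute a 1-Lipschitz function $\hat\psi(t)$ that moves towards $\psi_A$ at unit speed whenever $|\hat\psi-\psi_A|>3\delta$. Once this gap is at most $3\delta$, it stays so.

*Proof.* Sample the reported azimuth every δ time units. Consecutive samples differ by at most $5\delta$, so they lift consistently. Since $\psi_A$ is 1-Lipschitz, the latest sample is always within $3\delta$ of it. Move $\hat\psi$ towards that sample at unit speed. ∎

**Remark 1 (Circle).** The optimal defender on the circle runs towards the intruder's azimuth at full speed [3]. By Lemma 3, the error adds at most $3\delta$ to its miss distance.

On the hemisphere, our candidate strategy heads for the *nearest* optimal breaching point that is consistent with the report.

**Theorem 1.** Against a ground intruder, every initial state with $p^*\le0$ has $V\le Cm_g$.

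*Proof.* Put $m=Km_g$, where $K\ge16$ is a large absolute constant. The other constants below do not depend on $K$. Since $V\le\pi$, we may assume $m\le10^{-3}$. We project all reports onto the ground plane. If $z=0$, the defender first climbs for a time so short that the game cannot end and $p^*$ stays below $m$.

*The strategy.* The defender samples the report at intervals of length at most δ. At a sampling time, let $U$ be the closed disc of radius $2\delta$ about $y$. It contains $A$ until the next sample. The defender applies the first of these rules that fits.

1. If $|y|\le1+2m$, it starts $\hat\psi$ at the reported azimuth. For the rest of the game it keeps its elevation and turns about the vertical axis with $\hat\psi$.
2. If $p^*(D,\cdot)\ge m$ on $U$, it chooses $\hat A\in U$ that minimizes $\hat f=d(D,B^*(D,\hat A))$. It flies towards $B^*(D,\hat A)$ at unit speed until the next sample.
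3. Otherwise it waits until the next sample.

We show that $p^*\le4m$ until rule 1 applies. At that moment $h\le3m$, so $d(D,P)\le p^*+h/\nu\le10m$. Lemma 3 then keeps $d(D,P)\le10m+6\delta$, which proves the theorem.

*Sampling.* Before rule 1 applies, $h\ge m$ on $U$. Consider a moment with $2m\le p^*\le4m$. By (4), the function $p^*(D,\cdot)$ at the last sample had values in $[m,5m]$ on $U$. So rule 2 is in force.

Under rule 2 the defender stays at distance at least $m/2$ from its goal, and (5) gives $\dot z\ge-2z/m$. During the time interval $[j-1,j]$, the relevant states therefore lie in a compact subset of $\{z>0,\ r>1,\ p^*>0\}$ that does not depend on the play.

Below we compute rates with $D$ and $\dot D$ frozen at their values at the start of the sampling interval. By uniform continuity, a short enough sampling period on $[j-1,j]$ changes these rates by at most $2^{-j}\delta$. The total error is then at most δ.

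Let α be the angle between $\dot D=u(D,\hat A)$ and $u(D,A)$. By (4),
$$\dot p^*=-\cos\alpha+\langle e,\dot A\rangle/\nu\le\alpha^2/2. \tag{8}$$
Near the rim we charge this loss to the defender's descent. Far from the rim we charge it to the intruder's approach.

*Near the rim: $h\le1/10$.* On $U$ we have $x\le\sqrt{1.11^2-1}<0.49$, so $f=x/\nu+p<1$. Also $x\ge h\ge m\ge p/5$, so $f\le7x$. The choice of $\hat A$ gives $f\ge\hat f$ throughout $U$. Put $s=\hat f/z\ge1$. Applying (6) along the segment from $\hat A$ to $A$, and then (5), we obtain
$$\alpha\le\frac{C\delta}{m+\eta zs^2+z^2s^3},\qquad \dot z\le-\frac cs .$$
Hence $\frac{d}{dt}\big(p^*+\chi(z)\big)\le0$, where $\chi(0)=0$ and
$$\chi'(z)=C_1\delta^2\sup_{s\ge1}\frac{s}{(m+\eta zs^2+z^2s^3)^2}$$
with a suitable absolute constant $C_1$.

We bound the supremum in two ways. With $\xi=z/\sqrt m$, it is at most $m^{-2}\min\{\xi^{-2/3},\xi^{-4}\}$. With $\xi=\eta z/m$ and $\eta>0$, it is at most $m^{-2}\min\{\xi^{-1/2},\xi^{-2}\}$. Integration gives
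$$0\le\chi\le4C_1\delta^2\min\Big\{m^{-3/2},\frac1{\eta m}\Big\}\le\frac{4C_1m}{K^2}\le\frac m{100} \tag{9}$$
for large $K$.

*Far from the rim: $h\ge1/20$.* Now $x\ge1/25$ on $U$. By (7), $\int|u_{\rm N}|\,|du|\le C\delta$ along the segment from $\hat A$ to $A$. The heading $u$ sweeps an arc of length at least α, and the integral of $|\cos|$ over such an arc is at least $c\alpha^2$. So $\alpha^2\le C\delta$.

The ray from $A$ in direction $e$ meets the unit disc. Therefore $\langle e,P\rangle\le-\sqrt{1-r^{-2}}\le-0.3$. Since $\dot h=\langle P,\dot A\rangle$, the equality in (8) gives, for large $K$,
$$\frac{d}{dt}\Big(p^*+\frac m5h\Big)\le-\cos\alpha+\Big|e+\frac{\nu m}5P\Big|\le C\delta-cm\le0 .$$

*Combining the cases.* Define
$$\Psi=p^*+\max\Big\{\chi(z),\ \frac m5\Big(h-\frac1{20}\Big)\Big\}.$$
By (9), the first term attains the maximum only if $h\le1/10$, and the second only if $h\ge1/20$. So Ψ increases by at most δ over any time interval on which $2m\le p^*\le4m$. On such an interval $h\le x\le\pi$, and hence $0\le\Psi-p^*\le m$. It follows that $p^*$ cannot rise from $2m$ to $4m$. ∎

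### D. Strategy against an aerial intruder

An aerial intruder can skim the dome indefinitely, so at equal speeds the defender must keep recovering what it loses to the error. Our candidate strategy follows a point slightly above the shadow, which moves more slowly than the shadow does. This saving nearly vanishes for motion along the rim. We compensate by flattening the tracking region in that direction, in the spirit of Rote's result for polyhedral norms [8].

**Theorem 2.** Against an aerial intruder on the hemisphere, every aligned initial state has $V\le Cm_a$.

*Proof.* It suffices to steer a point $X$ on the whole sphere, with speed at most 1, so that $d(X,P)\le Cm_a$ at all times. Indeed, let $R$ be the smallest rotation that takes $X(0)$ to $D(0)$. The defender stands at $RX$, reflected in the ground plane whenever it lies below. This folding is 1-Lipschitz and fixes $P$.

Again $K$ is a large absolute constant, on which the constants in the estimates do not depend.

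*The bound $\delta/\sqrt\eta$.* Put $m=K\delta/\sqrt\eta$, which we may assume is at most $1/100$. Start $X$ at $P(0)$, sample every δ time units, and head for the reported shadow. While $m\le d(X,P)\le2m$, the heading error is at most $C\delta/m$. The distance then changes at a rate of at most $-\eta+C\eta/K^2<0$. So it never exceeds $m$.

*The bound $\delta^{2/3}$.* Put $m=\delta^{2/3}$ and $\mu=Km$. We may assume $\mu\le1/100$. Let Φ be the map of the hemisphere that preserves azimuth and sends elevation φ to
$$\min\{\pi/2,\ \phi+\sigma\},\qquad \sigma=\mu\big(2-\sqrt{\phi+\mu}\big)\in[\mu/2,2\mu].$$
Let $T=\Phi(P)$, and let $z$ now denote the height of $T$. Then $z\ge m$, and $z$ is within constant factors of $\phi+\mu$.

Where $T$ is not the pole, Φ scales northward and eastward vectors by
$$1-\frac{\mu}{2\sqrt{\phi+\mu}}\le1-\frac{c\mu}{\sqrt z}\qquad\text{and}\qquad\cos\sigma-\tan\phi\sin\sigma\le1-c\mu z .$$
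In particular, Φ is 1-Lipschitz. For $n\in\mathbb R^3$, write $n_T$ and $n_X$ for its tangential parts at $T$ and $X$, and $n_{\rm N}$ for its northward component at $T$. Since $z\le z^{-1/2}$,
$$\langle n,\dot T\rangle^2\le|n_T|^2-c\mu\big(z|n_T|^2+z^{-1/2}n_{\rm N}^2\big). \tag{10}$$
This also holds at almost every time when $T$ is the pole, because then $\dot T=0$.

Define
$$G(v)=v_1^2+v_2^2+v_3^4/m^2,\qquad n(v)=\tfrac12\nabla G(v)=(v_1,v_2,2v_3^3/m^2).$$
Start $X$ at $T(0)$. At each sample, compute $\hat T$ from any intruder position consistent with the report, so that $|\hat T-T|\le C\delta$. Move $X$ at unit speed in the direction of $\hat n_X$, where $\hat n=n(\hat T-X)$. If $\hat n_X=0$, wait.

Put $v=T-X$, $n=n(v)$ and $\xi=|v_3|/m$. We show that
$$\tfrac12\dot G=\langle n,\dot T\rangle-\langle n,\dot X\rangle<0\quad\text{whenever } m^2\le G(v)\le2m^2 .$$
In this range $\xi\le2$, $|v|\le2m$, $|n|\le4m$, $\langle n,v\rangle\ge m^2$ and $|X_3|\le3z$. The normal component of $v$ at $X$ or at $T$ has size $|v|^2/2$. Hence $|n_X|,|n_T|\ge m/3$.

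We first bound the motion of $T$. Suppose $\xi^4>8z$. Then $\xi^3\ge4z$, so
$$|n_{\rm N}|\ge|n_3|-z|n|\ge m\xi^3,\qquad z^{-1/2}n_{\rm N}^2\ge m^2\xi^4 .$$
If $\xi^4\le8z$, we use the term $z|n_T|^2$ instead. In both cases, (10) gives
$$\langle n,\dot T\rangle^2\le|n_T|^2-cKm^3(z+\xi^4). \tag{11}$$

We next bound the motion of $X$. The vector $n-v$ is vertical, and $v$ is orthogonal to $X+T$. So
$$\big||n_T|^2-|n_X|^2\big|=|\langle n,v\rangle|\,|\langle n-v,X+T\rangle|\le Cm^3z .$$
Let $\Delta=\hat n-n$. Since $\delta^2=m^3$, we have $|\Delta|\le C\delta$ and $|\Delta_3|\le C\delta(\xi^2+m)$. For large $K$ the ratio $\delta/m=\sqrt m$ is small. Thus $|\hat n_X|\ge m/4$, and the angle α between $n_X$ and $\hat n_X$ is acute. Expanding a determinant along the vertical coordinate gives
$$\sin\alpha=\frac{|\det(X,n,\Delta)|}{|n_X||\hat n_X|}\le\frac{C}{m^2}\big(|X_3||n||\Delta|+|n_3||\Delta|+|n||\Delta_3|\big)\le C\sqrt m\,(z+\xi^2).$$
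Therefore $\langle n,\dot X\rangle>0$ and
$$\langle n,\dot X\rangle^2=|n_X|^2\cos^2\alpha\ge|n_T|^2-Cm^3(z+\xi^4). \tag{12}$$

For large $K$, (11) and (12) give $\dot G<0$. The margin is uniform because $z\ge m$, so it survives when $X$ follows a geodesic over a short enough sampling period. Hence $G\le2m^2$ at all times, and $d(X,P)\le Cm+2\mu$. ∎

## IV. Optimality Proof

We now show that no strategy improves the orders in Theorems 1 and 2. We first isolate the two-branch maneuver, and then apply it to each type of intruder.

### A. The fork

**Lemma 4 (Fork).** Work in the plane or on the unit sphere, with distance $d$. Let
$$0<2a\le\ell\le1/100,\qquad 0\le\epsilon\le\frac{a^2}{500\ell^2},\qquad g=\frac{a^2}{12\ell},$$
and let $P,Q$ be points at distance $d_0\in[\ell,2\ell]$. There are two unit-speed geodesics $P_\pm(t)$ from $P$, of a common length $L\le9\ell$, that stay within $2a$ of each other and have the following property. For every path $Q(t)$ from $Q$ with speed at most $1+\epsilon$,
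$$d(P_\pm(t),Q(t))\ge d_0-g\ \text{ on }[0,L],\qquad \max_\pm d(P_\pm(L),Q(L))\ge d_0+g .$$

*Proof.* Let $H(a,b)$ be the hypotenuse of a right triangle with legs $a\le b\le1/10$. Then
$$\frac{a^2}{3b}\le H(a,b)-b\le\frac{a^2}{2b}. \tag{13}$$
In the plane this is immediate. On the sphere it follows from $H\le\sqrt{a^2+b^2}$ and $(H-b)H\ge\cos b-\cos H=\cos b\,(1-\cos a)$.

Extend the geodesic from $Q$ through $P$ by $8\ell$, to a point $O$. Let $P_\pm(L)$ lie at distance $a$ from $O$ on the perpendicular through $O$. By (13), $(1+\epsilon)L\le8\ell+g$.

The points $O$ and $P_\pm(L)$ are at distance at least $d_0+8\ell$ from $Q$. The triangle inequality gives the first claim, and also $d(Q(L),O)\ge d_0-g$.

One of the two ends is then at distance at least $H(a,d_0-g)$ from $Q(L)$. In the plane this follows from the parallelogram law, and on the sphere from $P_+(L)+P_-(L)=2O\cos a$. By (13), $H(a,d_0-g)\ge d_0+g$. ∎

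We use the lemma with $a=\delta/2$. The two branches share a report, and $Q$ is a function of the defender's position. So $Q(t)$ is the same on both branches, and we continue the play along one that gains $g$. Starting from a distance of at least ℓ, at most
$$N=\lceil13\ell^2/a^2\rceil$$
forks raise the distance above $2\ell$. Their total length is at most $9N\ell\le C\ell^3/\delta^2$.

### B. Aerial intruder

**Theorem 3.** Against an aerial intruder on the hemisphere, every initial state has $V\ge cm_a$.

*Proof.* Put $\ell=c_0m_a$ with $c_0$ small. By (2), we may assume $\ell\ge\delta$. Suppose that a strategy guarantees $\ell/2$.

We have $\eta\le c_0^2\delta^2/\ell^2$. So we can fix $r\in(1,2)$ such that $\epsilon=r/\nu-1$ satisfies Lemma 4 and $h/\nu\le\ell/2$. While the intruder is at radius $r$, (1) gives $d(D,P)\le\ell$.

The intruder flies to radius $r$ above the pole. Choose a rotation $R$ through an angle of at most ℓ such that $d(RD,P)=\ell$ at this moment. Put $Q=RD$ from then on. The guarantee forces $d(P,Q)\le2\ell$.

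The intruder now performs forks with its shadow, staying at radius $r$. Their total length is at most $C\ell^3/\delta^2\le Cc_0^3<\pi/2$, so it stays above the ground. They lead to $d(P,Q)>2\ell$, a contradiction. ∎

### C. Ground intruder

The exponent $4/5$ comes from the following balance. Within distance $T$ of the breaching point, the ground and the dome are copies of each other up to a relative error of order $T$. Maneuvering there costs the intruder about $T^2$, while forks gain about $(\delta^2T)^{1/3}$. The two agree at $T=\delta^{2/5}$. The proof must also ensure that the lead points towards the rim, so that the intruder can use it.

**Theorem 4.** Against a ground intruder, every initial state with $p^*=0$ and defender elevation $\phi_0>0$ has $V\ge c(\phi_0)\,m_g$.

*Proof.* In this proof, constants may depend on $\phi_0$. Put
$$\sigma=\sin\phi_0,\quad \kappa=\sigma/10,\quad \omega=1-\cos\kappa,\quad \ell=c_0m_g,\quad T=10N\ell/\sigma,$$
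where $c_0$ is small. By (2), we may assume $\omega\ell^2\ge\delta^2$. Then $\ell\ge\delta$ and $g\le\omega\ell/48$. The definition of $m_g$ gives $\eta\le c_0^2\delta^2/\ell^2$ and $\ell^5\le c_0^5\delta^4$. Hence
$$T\le C\ell^3/\delta^2,\qquad \eta+T\le Cc_0^2\,\delta^2/\ell^2. \tag{14}$$
In particular, $T$ is small when $c_0$ is small. Suppose that a strategy guarantees $M=\omega\ell/12$.

*Approach.* Let $B$ be the initial optimal breaching point. We have $|A-B|=\nu f\ge\phi_0/2>T$. Lemma 1 and (3) give $\sin\beta\ge b\ge\sigma$. The intruder runs towards $B$ at full speed, with truthful reports, until $|A-B|=T$. At this moment
$$\sigma T\le h\le T,\qquad T\le d(D,B)\le3T .$$
The lower bound on $d(D,B)$ holds because $p^*$ was initially zero. The upper bound holds because the intruder could finish its run.

*A common chart.* Measure azimuths from $B$, and represent the players by the planar points
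$$X=(\psi_D,\phi_D),\qquad Y=(\psi_A,h).$$
The metric of the dome is $\cos^2\!\phi\,d\psi^2+d\phi^2$, and that of the ground is $(1+h)^2d\psi^2+dh^2$. Therefore $|Y|\le T\le|X|\le4T$.

All the continuations used below last at most $CT$ and keep $h\le2T$. In them, the intruder moves $Y$ at speed $\nu/(1+2T)$, and $X$ has speed at most $1/\cos(CT)$. The ratio of these speeds is $1+\epsilon$, with $\epsilon\le C(\eta+T)$. By (14), for small $c_0$ this ε satisfies Lemma 4, and
$$2\epsilon T/\kappa\le\omega\ell/6. \tag{15}$$

*A cone of attacks.* At the end of the approach, fix $e_0=(X+Y)/|X+Y|$. Since $|X|\ge|Y|$, we have $\langle X-Y,e_0\rangle\ge0$. The second coordinate of $e_0$ is at least $2\kappa$. Let $\mathcal K$ be the closed cone of vectors within angle κ of $e_0$. Every unit vector $e\in\mathcal K$ has second coordinate at least κ.

Whenever $h\le2T$, the intruder can reach the rim by moving $Y$ along $-e$ for a length of at most $2T/\kappa$. At the end of this run, the guarantee gives $|X-Y|\le2M$. Before the run we must therefore have $\langle X-Y,e\rangle\le2M+2\epsilon T/\kappa$.

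Put $Q=X+\ell e_0$ and $Z=Q-Y$. By (15), throughout the forks below,
$$\langle Z,e\rangle\le\ell\langle e_0,e\rangle+\omega\ell/3\quad\text{for every unit } e\in\mathcal K. \tag{16}$$
Taking $e=Z/|Z|$, we obtain
$$Z\in\mathcal K\ \Rightarrow\ |Z|\le2\ell,\qquad Z\in\partial\mathcal K\ \Rightarrow\ |Z|\le\ell-2\omega\ell/3. \tag{17}$$

At the end of the approach, $\langle Z,e_0\rangle\ge\ell$. If $Z$ were outside $\mathcal K$, the nearer boundary direction $e$ would satisfy $\langle Z,e\rangle\ge\ell$, contrary to (16). So $Z\in\mathcal K$ and $\ell\le|Z|\le2\ell$.

*Forks.* Apply Lemma 4 repeatedly to $Y$ and $Q$. On the ground, the two branches stay within $2a(1+2T)\le2\delta$ of each other, so they share a report. The total length of $N$ forks is at most $0.9\,\sigma T$, so $0<h<2T$ throughout.

During the forks, $|Z|\ge\ell-g>\ell-2\omega\ell/3$. By (17), $Z$ never meets $\partial\mathcal K$. It therefore stays in $\mathcal K$, where $|Z|\le2\ell$. But $N$ forks raise $|Z|$ above $2\ell$, a contradiction. ∎

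## V. Larger Domes

With exact observations, an aligned defender can stay at the shadow on any dome $S_w$, and so it never misses. We show that for $w>0$ and $\nu=1$ every positive error destroys this guarantee.

The intruder chases a mirror image of the defender. To keep its distance, the image must flee along a great circle. The intruder's true path, however, may be a slight rotation of the reported one about its starting point. The two paths converge again at the antipode of that point, and the rotated path cuts a corner there.

**Lemma 5 (Refocusing).** Let $s=2\pi/n$ with $n\ge8$, and let $0<a\le s$. There is a $\gamma\in(0,s]$ with $(1+\gamma)^n\le2$ and the following property. Let $P_j,Q_j$, for $0\le j<n$, be points of the sphere, and put $d_j=d(P_j,Q_j)$. Suppose that $d_0\le s$, that $P_{j+1}$ is the midpoint of $P_j$ and $Q_j$, and that $d(Q_j,Q_{j+1})\le(1+\gamma)d_j/2$. If $R$ is the rotation through angle $a$ about $P_0$, then
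$$\min\{d(P_{n-1},Q_{n-1}),\ d(RP_{n-1},Q_{n-1})\}\le s-\gamma .$$

*Proof.* Otherwise, let $\gamma\to0$ and pass to a convergent subsequence of counterexamples. The limit satisfies the hypotheses with $\gamma=0$, and both distances in the minimum are at least $s$.

The triangle inequality gives $d_{j+1}\le d_j$, so every $d_j$ equals $s$. Equality forces $Q_{j+1}$ to lie $s/2$ beyond $Q_j$ on the extension of the arc $P_jQ_j$. So all the points advance along one great circle. Measured from $P_0$, the points $P_{n-1}$ and $Q_{n-1}$ lie at arc lengths $\pi-s/2$ and $\pi+s/2$.

The rotation $R$ fixes $-P_0$. Hence the path from $RP_{n-1}$ through $-P_0$ to $Q_{n-1}$ has length $s$ and has a corner. Its ends are at distance less than $s$, a contradiction. ∎

**Theorem 5.** Consider an aerial intruder and the dome $S_w$, with $0<w\le\pi/2$.

(a) If $\nu=1$, then $V\ge2w$ for every $\delta>0$ and every initial state. For fixed $\delta>0$, also $\liminf_{\nu\uparrow1}V\ge2w$.

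(b) If the players start aligned on or above the equator, then $V\le2w+C\delta^{2/3}$.

*Proof.* For (b), fold the intruder and the reports into the upper half-space and apply Theorem 2. Folding preserves the terminal time and moves the breaching point by at most $2w$.

For (a), fix $s=2\pi/n<w/4$ and $a=\min\{s,\delta/2\}$, and take γ from Lemma 5. We prove that $V\ge2w-7s$ whenever $\nu>1/(1+\gamma)$. Both claims follow by letting $n\to\infty$.

Fix $r>1$ with $r/\nu\le1+\gamma$. Take it so close to 1 that $rP$ is above the ground whenever $\phi_P\ge-w+s$. The intruder flies at radius $r$, where $h/\nu\le s$. By (1), it suffices to construct, against any given strategy, a play that reaches
$$d(D,P)\ge2w-6s. \tag{18}$$

Call a point *low* if its elevation is at most $-w+2s$. Let $I_\sigma$ be reflection in the equatorial plane followed by rotation through σ about the vertical axis. Note that $I_\pi D=-D$.

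*Meeting the image.* The intruder flies above the pole, where $\phi_P+\phi_D\ge0$. It then descends along a meridian with truthful reports. If $P$ becomes low while $\phi_P+\phi_D>0$, then (18) holds. Otherwise there is a moment with $\phi_P=-\phi_D$. At that moment $P=I_\sigma D$ for some $\sigma\in(-\pi,\pi]$.

*One round.* Put $Q=I_\sigma D$, a point of speed at most 1, and suppose that $d(P,Q)\le s$. We first construct the report, which stays at radius $r$. Its shadow starts at $P_0=P$ and makes $n-1$ moves at speed $\nu/r$. Each move goes to the midpoint between its own position and that of $Q$, both taken at the start of the move. This is well defined, because $Q$ depends only on earlier reports. The hypotheses of Lemma 5 hold, and the reported shadow stays within $2s$ of $Q$.

Suppose that the reported shadow is low at some moment. Stop at the first such moment, and let the report be the true path. Then $\phi_D=-\phi_Q\ge w-4s$, so (18) holds.

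Otherwise, rotate the reported path through angle $a$ about $P_0$. The rotated path has the same starting point and speed. It stays above the ground and within $ra\le\delta$ of the report. So both paths are admissible for this report, and by Lemma 5 one of them ends with $d(P,Q)\le s-\gamma$. Continue the play along that path.

*Iteration.* After each round, replace σ by $\min\{\sigma+\gamma,\pi\}$. This moves $Q$ by at most γ, so again $d(P,Q)\le s$. After finitely many rounds, either (18) has occurred or $\sigma=\pi$. In the latter case $Q=-D$, so $d(D,P)\ge\pi-s$ and (18) holds as well. ∎

## VI. Conclusion

We have measured what bounded sensing error costs a deterministic defender in the hemisphere game. At equal speeds, holding the barrier with a small capture radius ε needs a sensor accuracy of order ε on the circle, but of order $\varepsilon^{5/4}$ once the defender starts off the ground. Against an aerial intruder, an aligned defender needs accuracy of order $\varepsilon^{3/2}$. On a dome that extends an angle $w$ below its equator, no positive accuracy suffices against that intruder when $\varepsilon<2w$. The leading constants, the cost on the whole barrier of the aerial game, and the effect of randomized strategies or random noise remain open.
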